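\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}

\title{Nonseparable Triangular Equations with an Unrecoverable Instrument:\\ Identification from Three Cases per Judge under Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Abstract}}
I consider the model $Y=m(X,\epsilon)$, $X=h(W^*,\eta)$, where $h$ is monotone in a scalar $\eta$ and the instrument $W^*$ is latent and of arbitrary dimension. The leading example has many judges with bounded caseloads, so that a judge is measured only by her other cases. Suppose the outcome is complete for the rank $\eta$, as it is under Gaussian selection with nonzero correlation. Then three cases per judge give the same identified set for the distribution of each potential outcome given $\eta$ as infinitely many cases do. This holds for continuous, discrete and mixed ordered treatments, even when the distribution of judges is not identified. Two cases are not enough in general. With four, the completeness condition used in the proof is itself identified. For continuous treatments with known Lipschitz and density bounds, four cases also give finite sample confidence bands. These are valid without completeness, and with it they shrink to zero width under local regularity conditions.

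\section{Introduction}
This paper asks what can be learned about the effect of an endogenous treatment $X$ on an outcome $Y$ when the instrument is measured too poorly for its distribution to be recovered. The model is
\begin{align}
Y=m(X,\epsilon),\qquad X=h(W^*,\eta).\label{model}
\end{align}
The instrument $W^*$ is independent of $(\epsilon,\eta)$, and $h$ is monotone in the scalar $\eta$. Neither $\epsilon$ nor $W^*$ is restricted in dimension. In place of $W^*$ the researcher sees two noisy reports $W_1,W_2$.

For an example, take the design of \citet{kling}, where $X$ is sentence length, $Y$ is later earnings, and defendants are randomly assigned to judges. The instrument is the judge's sentencing rule $h(W^*,\cdot)$. It is a whole function, since a judge can be lenient with minor offenders and harsh with serious ones. The only reports on this function are the judge's other cases. With many judges and few cases for each, the measurement error is nonclassical and does not vanish.

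A linear outcome equation is unaffected by this. The treatment of another case of the same judge is a valid instrument, so two cases per judge suffice. This is the idea behind the jackknife estimator of \citet{aik}. In a nonseparable model, \citet{in} instead condition on the rank of $X$ in the judge's treatment distribution. With two other cases the sample version of that rank takes three values, and conditioning on it does not remove the endogeneity. Corrections for estimated control variables, such as those of \citet{fv}, let the group size grow. I know of no earlier nonparametric identification result for (\ref{model}) with a continuous treatment, bounded group size and unrestricted heterogeneity across groups.

I show that the control variable can be recovered in distribution without recovering the instrument. The main results are as follows.
\begin{enumerate}
\item If $Y$ is complete for $\eta$ given $X$, three cases per judge identify everything about the distributions of potential outcomes given $\eta$ that observing $W^*$ would (Theorems \ref{main} and \ref{three}).
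\item A fourth case reveals whether the weaker completeness condition used in the proof holds. Conversely, a bounded version of that condition, applied to the whole caseload, is necessary for identifying the joint distribution of the data and the control variable (Theorem \ref{four}).
\item The numbers three and four cannot be lowered in this model. At any fixed caseload, the distribution of the instrument can be unidentified even under completeness (Theorem \ref{limits}).
\item For a continuous treatment with known Lipschitz and density bounds, four cases give confidence bands whose coverage does not depend on completeness (Theorem \ref{band}).
\end{enumerate}
The argument rests on one identity. Let $R_x=P(X\le x\mid W^*)$. Monotonicity gives
\begin{align}
E\big[\one\{X\le x\}\phi(\eta)\mid W^*\big]=\int_0^{R_x}\phi(u)\,du\label{key}
\end{align}
for every integrable $\phi$. The right side is a nonlinear function of $R_x$, and it involves no other feature of the judge. A case's outcome is a proxy for its rank. So a single case carries information about every power of $R_x$, however complicated the judge is.

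This paper is closest to \citet{wu}. Building on \citet{swc}, Wu identifies (\ref{model}) with a scalar $W^*$, a scalar $\epsilon$ that enters monotonically, and two reports with additive errors. The first step there is to deconvolve the density of $(Y,X,W^*)$. That density need not be identified here, and I use neither additive errors nor a scalar $\epsilon$. On the other hand, I require the reports to be i.i.d.\ given $W^*$, which Wu does not. This is automatic when the reports are other cases.

The paper is also related to work on repeated measurements. The use of operators built from second and third moments comes from \citet{hs} and, for finite mixtures, \citet{bjr}. These methods identify the latent distribution and need reports that are complete for it. Higher dimensional heterogeneity therefore calls for more observations per group, as in \citet{ab}. \citet{vs} find the thresholds three and four for finite mixtures with linearly independent components. I obtain the same thresholds for the control variable when the mixture may be infinite dimensional and unidentified. The compression of a multiplication operator in Section 3.2 is familiar from Gaussian quadrature \citep{gw}, and the criterion in Section 3.3 is an analogue of the flatness condition of \citet{cf}. \citet{mgt} and \citet{naga} also identify effects without recovering a latent variable, but they use observed proxies for the confounder.

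Section 2 states the assumptions. Section 3 treats identification and Section 4 estimation. Section 5 concludes, and the proofs are in the Appendix.

\section{The Model}
In (\ref{model}), $Y$ and $X$ are real valued. The variables $\epsilon,W^*,W_1,W_2$ take values in standard Borel spaces, and $m$ and $h$ are measurable.

\begin{assumption}\label{mono}
$\eta\sim U(0,1)$, and $h(w,\cdot)$ is nondecreasing for every $w$.
\end{assumption}
\begin{assumption}\label{indep}
$(W^*,W_1,W_2)$ is independent of $(\epsilon,\eta)$.
\end{assumption}
\begin{assumption}\label{iid}
Given $W^*$, the reports $W_1$ and $W_2$ are independent and identically distributed.
\end{assumption}

No monotonicity in $w$ is imposed, so the rules of different judges may cross. The treatment may be discrete or have mass points.

\begin{definition}
In a \emph{peer design} of size $N$, the researcher observes $N$ cases $(Y_j,X_j)$ that follow (\ref{model}) with a common $W^*$. The pairs $(\epsilon_j,\eta_j)$ are i.i.d.\ and independent of $W^*$, and Assumption \ref{mono} holds.
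\end{definition}

If $N\ge 2k+1$, one case can serve as $(Y,X)$ and two disjoint blocks of $k$ other cases as $W_1$ and $W_2$. Assumptions \ref{indep} and \ref{iid} then hold. I take $k=1$ unless stated otherwise.

The parameter of interest is the distribution of each potential outcome given the rank,
\begin{align*}
G(y\mid x,u)=P\big(m(x,\epsilon)\le y\mid\eta=u\big).
\end{align*}
With $R_x=P(X\le x\mid W^*)$ as above, define
\begin{align*}
V^-=\lim_{x\uparrow X}R_x,\qquad V^+=R_X.
\end{align*}
If $h(w,\cdot)$ is strictly increasing, then $V^-=V^+=\eta$, the control variable of \citet{in}. In general, $[V^-,V^+]$ is the interval of ranks to which the judge gives treatment $X$.

The identification argument uses the following condition.
\begin{assumption}\label{comp}
If $a=a(W^*)$ is square integrable and $E[a\mid W_1]=0$, then $E[a\mid X,\eta]=0$.
\end{assumption}
Completeness of the report for the instrument would require $a=0$, which is stronger. In a peer design, Assumption \ref{comp} follows from a condition in which the only latent variable is the scalar rank.
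\begin{assumption}\label{out}
If $g(X,\eta)$ is square integrable and $E[g(X,\eta)\mid Y,X]=0$, then $g(X,\eta)=0$.
\end{assumption}

A \emph{structure} consists of $m$, $h$ and the distributions of the latent variables and reports. The identified set for a parameter within a class of structures is the set of its values over the members of the class that produce the observed distribution.

\section{Identification}
I first explain why the distribution of $(Y,X,V^-,V^+)$ is all that is needed. I then recover that distribution from the reports, and finally examine the assumptions and the number of cases.

\subsection{Identification of parameters from the distribution of $Y,X,V^-,V^+$}
Let $\mathcal G$ be the identified set for $G$ when $(Y,X,W^*)$ is observed.

\begin{lemma}\label{oracle}
Let Assumptions \ref{mono} and \ref{indep} hold. Given $(X,W^*)$, the rank $\eta$ is uniform on $[V^-,V^+]$. A kernel $\tilde G$ belongs to $\mathcal G$ if and only if, for every $y$,
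\begin{align}
P(Y\le y\mid X,V^-,V^+)=\int_0^1\tilde G\big(y\mid X,V^-+t(V^+-V^-)\big)\,dt\quad\text{a.s.}\label{set}
\end{align}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

For a binary treatment, (\ref{set}) is the restriction behind marginal treatment effects \citep{hv}. When $h(w,\cdot)$ is strictly increasing, it says that $G$ is the conditional distribution of $Y$ given $(X,\eta)$. The formulas of \citet{in} for average derivatives and structural functions then apply under their support and regularity conditions.

The parameters of \citet{wu} are a special case. Suppose also that $m$ is strictly increasing in a scalar $\epsilon$, so that
\begin{align}
G(m(x,e)\mid x,u)=P(\epsilon\le e\mid\eta=u).\label{scalar}
\end{align}
Let $m$ and $G$ be continuously differentiable and let $(x,u)$ be interior to the support of $(X,\eta)$. At $y=m(x,e)$ with $\partial_yG(y\mid x,u)>0$, the structural derivative is
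\begin{align*}
\rho(y,x)\equiv\partial_xm(x,e)=-\frac{\partial_xG(y\mid x,u)}{\partial_yG(y\mid x,u)}.
\end{align*}
The local average response of \citet{am} is $E[\rho(Y,X)\mid X=x]$.

\subsection{Identification of the distribution of $Y,X,V^-,V^+$}
For a bounded measurable $\varphi$, write $T\varphi=E[\varphi(W_1)\mid W^*]$. Let $\mathcal A$ be the closure of all such $T\varphi$ in $L^2(W^*)$. It consists of the features of the instrument that one report can estimate with arbitrarily small mean squared bias.

\begin{lemma}\label{powers}
Under Assumptions \ref{mono} and \ref{indep}, Assumption \ref{comp} holds if and only if $R_x^j\in\mathcal A$ for all $x\in\mathbb R$ and all integers $j\ge1$. In that case $\mathcal A$ contains every bounded measurable function of $R_x$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

The functions $\varphi$ that approximate these powers are unknown. They can be found from two observable forms. For bounded measurable $\varphi,\psi,\chi$, set
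\begin{align}
\langle\varphi,\psi\rangle&=E[\varphi(W_1)\psi(W_2)],\label{inner}\\
\langle J_\chi\varphi,\psi\rangle&=E[\varphi(W_1)\psi(W_2)\chi(Y,X)].\label{J}
\end{align}

\begin{lemma}\label{hilbert}
Under Assumptions \ref{mono}--\ref{iid}, the form (\ref{inner}) is symmetric and positive semidefinite. Let $\mathcal H$ be the Hilbert space obtained by factoring out its null space and completing. Then $T$ extends to an isometry of $\mathcal H$ onto $\mathcal A$, and (\ref{J}) defines a bounded operator $J_\chi$ on $\mathcal H$. If $\Pi$ is the orthogonal projection onto $\mathcal A$, then
\begin{align}
TJ_\chi v=\Pi\big(E[\chi(Y,X)\mid W^*]\,Tv\big)\qquad\text{for all }v\in\mathcal H.\label{compress}
\end{align}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

Write $J_x$ for the operator with $\chi=\one\{X\le x\}$, and $1\in\mathcal H$ for the constant function. For integers $s\ge1$ and $t$, let $\chi_{s,t}=\chi\cdot\one\{(t-1)/s<X\le t/s\}$.

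\begin{theorem}\label{main}
Let Assumptions \ref{mono}--\ref{comp} hold. For every bounded measurable $\chi$ and all integers $j,l\ge0$,
\begin{align}
E\big[\chi(Y,X)(V^-)^j(V^+)^l\big]=\lim_{s\to\infty}\sum_{t\in\mathbb Z}\Big\langle J_{\chi_{s,t}}J_{(t-1)/s}^{\,j}1,\;J_{t/s}^{\,l}1\Big\rangle.\label{formula}
\end{align}
Within the class of structures satisfying Assumptions \ref{mono}--\ref{comp}, the distribution of $(Y,X,W_1,W_2)$ therefore identifies that of $(Y,X,V^-,V^+)$, and the identified set for $G$ equals $\mathcal G$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

The theorem needs no densities, smoothness or support conditions. Since the two identified sets are equal, they remain equal after any further restriction on $G$ is imposed on both. The next result shows that one peer per report can be enough for an instrument of any dimension.

\begin{theorem}\label{three}
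Consider a peer design.

(i) Assumption \ref{out} implies Assumption \ref{comp} with $k=1$, so Theorem \ref{main} applies with $N=3$.

(ii) Suppose that for every $x$,
\begin{align}
m(x,\epsilon)=\tau_x\big(\lambda_x(\eta)+\zeta_x\big),\label{primitive}
\end{align}
where $\tau_x$ and $\lambda_x$ are strictly monotone, and $\zeta_x$ is independent of $\eta$ and has a characteristic function with no real zeros. Then Assumption \ref{out} holds for every $h$ and every distribution of $W^*$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

None of the objects in (\ref{primitive}) has to be known, and the $\zeta_x$ may be arbitrarily dependent across $x$. For instance, let $m$ be strictly increasing in a scalar $\epsilon$, and let $(\epsilon,\Phi^{-1}(\eta))$ be standard bivariate normal with correlation $r\ne0$. Here $\Phi$ is the normal distribution function. Then (\ref{primitive}) holds, and (\ref{key}) takes the form
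\begin{align*}
E\big[\one\{X\le x\}e^{t\epsilon}\mid W^*\big]=e^{t^2/2}\,\Phi\big(\Phi^{-1}(R_x)-tr\big).
\end{align*}
Because $\epsilon$ is a function of $(Y,X)$, each of these nonlinear functions of $R_x$ belongs to $\mathcal A$. It is the endogeneity that makes a peer's outcome informative.

\subsection{Identification of the completeness condition}
Assumption \ref{comp} concerns latent variables, and Theorem \ref{main} imposes it on all rival structures. One more treatment removes the need to do so. Suppose the data include $X'=h(W^*,\eta')$, where $\eta'\sim U(0,1)$ is independent of $(W^*,W_1,W_2,\epsilon,\eta)$. Define
\begin{align*}
S_x(\varphi)=E\big[\varphi(W_1)\varphi(W_2)\one\{X\le x\}\one\{X'\le x\}\big].
\end{align*}
This equals $E[(R_xT\varphi)^2]$, so it extends continuously to $\mathcal H$.

\begin{theorem}\label{four}
(i) Let Assumptions \ref{mono}--\ref{iid} hold and let $X'$ be observed. Assumption \ref{comp} holds if and only if
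\begin{align}
S_x\big(J_x^{\,j}1\big)=\big\|J_x^{\,j+1}1\big\|_{\mathcal H}^2\qquad\text{for all }x\text{ and all }j\ge0.\label{flat}
\end{align}
When it holds, the conclusions of Theorem \ref{main} are valid within the class of all structures satisfying Assumptions \ref{mono}--\ref{iid}. In a peer design this uses $N=2k+2$ cases.

(ii) Conversely, suppose the distribution of $(Y,X,V^-,V^+)$ is identified within the class of all peer designs of size $N$. Then every bounded $a(W^*)$ with $E[a\mid (Y_j,X_j)_{j\le N}]=0$ satisfies $E[a\mid X,\eta]=0$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Thus completeness of some finite block of cases is sufficient, in its square integrable form, for identification from a bounded caseload. In its bounded form it is necessary. Part (i) concerns the population distribution and makes no claim about the power of a test.

\subsection{Limits of identification}

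\begin{theorem}\label{limits}
Each of the following occurs for some pair of peer designs in which $h(w,\cdot)$ is strictly increasing.

(i) Both satisfy Assumption \ref{out}, and they have the same first stage and the same distribution of two cases. Their kernels $G(\cdot\mid X,\eta)$ differ with positive probability.

(ii) One satisfies Assumption \ref{out}, and they have the same distribution of three cases. Their distributions of $(X,\eta)$ differ.

(iii) For any given $N$, they have the same first stage and the same distribution of $N$ cases. Their kernels $G(\cdot\mid X,\eta)$ differ with positive probability.

(iv) For any given $N$, they have the same outcome equation and the same distribution of $N$ cases. In both, Assumption \ref{out} holds and $(X,\eta)$ has support $\mathbb R\times[0,1]$. Their distributions of the rule $h(W^*,\cdot)$ differ.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

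Parts (i) and (ii) show that three and four are the exact thresholds. Part (iii) shows that no fixed caseload works for every structure. In part (iv), $G$ is identified almost everywhere, although no method could get there by first recovering the distribution of the instrument. The examples for (i) and (iii) use a two dimensional $\epsilon$.

\section{Estimation}
\subsection{The Estimator}
Let $(Y_i,X_i,X_i',W_{1i},W_{2i})$, $i=1,\dots,n$, be an i.i.d.\ sample. In a peer design this means $n$ judges with four cases each. Fix $(x,u)$. The target is the function $G(\cdot\mid x,u)$.

\begin{assumption}\label{lip}
There are known positive constants $\bar q$ and $L$ such that $X$ has a conditional density $q(\cdot\mid W^*)\le\bar q$, and
\[
|G(y\mid x',u')-G(y\mid x,u)|\le L\big(|x'-x|+|u'-u|\big)\quad\text{for all }y,x',u'.
\]
\end{assumption}

I weight each case by a function of its report. The function is chosen so that the implied weight on judges concentrates where $R_x$ is near $u$. This follows the construction of localized kernels by \citet{bg}. Here the kernel is never observed, but the extra treatment $X'$ makes its spread estimable. As in \citet{ak}, the band includes a bound on the bias.

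Write $|\cdot|$ and $\beta'\gamma$ for the norm and inner product of $\ell^2$. Let $\Psi$ be a measurable map from reports to the unit ball of $\ell^2$ whose coordinates span a dense subspace of $L^2(W_1)$. For Euclidean reports, one can list the lower orthants with rational corners and multiply the $l$th indicator by $2^{-l/2}$. With $b=n^{-1/3}$, define
\begin{align*}
\hat s_y&=\frac1{nb}\sum_{i=1}^n\one\{Y_i\le y,\ x<X_i\le x+b\}\Psi(W_{1i}),\qquad\hat p=\hat s_\infty,\\
\hat Q(\beta)&=\frac1n\sum_{i=1}^n\big(\one\{X_i\le x\}-u\big)\big(\one\{X_i'\le x\}-u\big)\,\beta'\Psi(W_{1i})\,\beta'\Psi(W_{2i}).
\end{align*}
For $\alpha\in(0,1)$, let
\begin{align*}
t_n(\alpha)&=L\bar q\Big\{\Big(\frac2\alpha\Big)^{1/2}n^{-1/4}+(1+\bar q)b\Big\}+\frac{16}\alpha\Big(\frac{\bar q}{nb}\Big)^{1/2},\\
\hat B(\beta)&=L\bar q\max\{\hat Q(\beta),0\}^{1/2}+t_n(\alpha)|\beta|.
\end{align*}

\begin{definition}
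Let $\hat\beta$ be a measurable choice with $\hat\beta'\hat p=1$ and $\hat B(\hat\beta)\le2\inf\{\hat B(\beta):\beta'\hat p=1\}$. The estimator is $\hat G(y\mid x,u)=\hat\beta'\hat s_y$, and the half-width of the band is $\hat c=\hat B(\hat\beta)$. If $\hat p=0$, set $\hat G=0$ and $\hat c=1$.
\end{definition}

\subsection{The Finite Sample and Asymptotic Properties of the Estimator}
Coverage needs no further assumption. The width depends on the first stage near $(x,u)$.

\begin{assumption}\label{local}
For some constant $L'$, $|q(x'\mid W^*)-q(x\mid W^*)|\le L'|x'-x|$ for all $x'$ in a fixed neighborhood of $x$. Moreover,
\[
\liminf_{\delta\downarrow0}\ \delta^{-1}E\big[q(x\mid W^*)\one\{|R_x-u|\le\delta\}\big]>0.
\]
\end{assumption}
The second part asks that $(X,\eta)$ have positive density at $(x,u)$. Put
\[
\theta_\beta=E[\beta'\Psi(W_1)\mid W^*],\qquad Q(\beta)=E[(R_x-u)^2\theta_\beta^2].
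\]
The cost of localizing is measured by
\begin{align*}
\Delta(t)=\inf\big\{Q(\beta)^{1/2}+t|\beta|:\ E[q(x\mid W^*)\theta_\beta]=1\big\}.
\end{align*}

\begin{theorem}\label{band}
Let Assumptions \ref{mono}--\ref{iid} and \ref{lip} hold.

(i) For every $n$,
\[
P\Big(\sup_y|\hat G(y\mid x,u)-G(y\mid x,u)|\le\hat c\Big)\ge1-\alpha.
\]

(ii) If Assumption \ref{local} also holds, then $\hat c$ and $\sup_y|\hat G(y\mid x,u)-G(y\mid x,u)|$ are both $O_p(\Delta(n^{-1/4}))$.

(iii) If Assumptions \ref{comp} and \ref{local} also hold, then $\Delta(t)\to0$ as $t\to0$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

The researcher needs no knowledge of $\Delta$ and no pretest of completeness. In the scalar model, (\ref{scalar}) turns bands at $(x,u)$ and $(x',u)$, with half-widths $\hat c$ and $\hat c'$, into a confidence set for an individual counterfactual. A person with outcome $y$ under $x$ has an outcome under $x'$ that lies in
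\[
\big\{y':|\hat G(y'\mid x',u)-\hat G(y\mid x,u)|\le\hat c+\hat c'\big\}
\]
with probability at least $1-2\alpha$.

\section{Conclusion}
A nonseparable triangular model can be identified even when its instrument cannot be recovered. If the outcome is complete for the first stage rank, three cases per judge have the same identifying content for $G$ as observing each judge's rule. Four cases show whether the condition behind this result holds, and they support inference that does not rely on it.

Several questions remain open. I do not know whether two cases suffice when $m$ is monotone in a scalar $\epsilon$. The sufficient and necessary conditions of Theorem \ref{four} differ in block size and in function space. The rate in Theorem \ref{band} can be slow and is not claimed to be optimal. The constants in the band are conservative, and I have not studied it by simulation.

\section{Appendix}
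\subsection{Appendix A: Useful Lemmas}

\begin{lemma}\label{build}
(i) Every probability kernel $G(\cdot\mid x,u)$ is generated by some outcome equation.

(ii) Let $W^*$ have any distribution on $[-1,1]$, and let $q_0(x\mid w)=1+w(1-2x)/2$ on $[0,1]$. Let $f_w(y,x)$ be jointly measurable densities on $[0,1]^2$ with $x$-marginals $q_0(\cdot\mid w)$. There is a peer design in which $h(w,\cdot)$ is the quantile function of $q_0(\cdot\mid w)$ and each case has density $f_{W^*}$ given $W^*$. In this design $(X,\eta)$ and $(X,W^*)$ determine each other almost surely.
\end{lemma}
\begin{proof}
(i) Take $\epsilon=(\eta,\zeta)$ with $\zeta$ an independent uniform variable, and let $m(x,\epsilon)=\inf\{y:G(y\mid x,\eta)\ge\zeta\}$.

(ii) Here $\eta=X+W^*X(1-X)/2$, which can be solved for $W^*$ when $0<X<1$. At $u=x+wx(1-x)/2$ with $0<x<1$ and $|w|\le1$, let $G(\cdot\mid x,u)$ have density $f_w(\cdot,x)/q_0(x\mid w)$. Let it be uniform at all other $(x,u)$, and apply (i).
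\end{proof}

\begin{lemma}\label{conc}
Let Assumptions \ref{mono}--\ref{iid} and \ref{lip} hold, and put $s_y=E\hat s_y$. The variables
\[
D_1=\sup_{y\le\infty}|\hat s_y-s_y|,\qquad D_2=\sup_{|\beta|\le1}|\hat Q(\beta)-Q(\beta)|
\]
satisfy $ED_1\le4(\bar q/(nb))^{1/2}$ and $ED_2\le n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\xi_i=(nb)^{-1}\one\{x<X_i\le x+b\}\Psi(W_{1i})$, and let $\sigma_i$ be independent random signs. Symmetrization \citep[Lemma 2.3.1]{vw} gives
\[
ED_1\le2E\sup_y\Big|\sum_i\sigma_i\xi_i\one\{Y_i\le y\}\Big|.
\]
Condition on the data and order the observations by $Y_i$. The sums are then values of an $\ell^2$-valued martingale. By Doob's inequality, the second moment of their maximal norm is at most $4\sum_i|\xi_i|^2$. Since $\sum_iE|\xi_i|^2\le\bar q/(nb)$, the first bound follows.

Given $W^*$, the variables $X,X',W_1,W_2$ are independent, so $E\hat Q(\beta)=Q(\beta)$. Also, $\hat Q$ is the quadratic form of an average of $n$ i.i.d.\ operators with Hilbert--Schmidt norm at most one. The centered average has expected squared Hilbert--Schmidt norm at most $1/n$, and that norm bounds $D_2$.
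\end{proof}

\subsection{Appendix B: Proofs of Theorems and Lemmas in the Main Text}

\begin{proof}[Proof of Lemma \ref{oracle}]
Given $W^*=w$, the function $h(w,\cdot)$ agrees with the quantile function of $X$ outside a countable set. If $x$ is an atom, the event $X=x$ is almost surely the event that $\eta$ lies between $R_{x-}$ and $R_x$. Off the atoms, $\eta=R_X$ almost surely. This proves the first claim.

By Assumption \ref{indep}, $P(Y\le y\mid W^*,\eta)=G(y\mid X,\eta)$. Averaging over $\eta$ given $(X,W^*)$ yields
\begin{align}
P(Y\le y\mid X,W^*)=\int_0^1G\big(y\mid X,V^-+t(V^+-V^-)\big)\,dt.\label{average}
\end{align}
The left side therefore equals $P(Y\le y\mid X,V^-,V^+)$. Any structure that reproduces the distribution of $(Y,X,W^*)$ has the same $V^\pm$ and satisfies (\ref{average}) with its own kernel. Its kernel thus satisfies (\ref{set}). Conversely, if $\tilde G$ satisfies (\ref{set}), combine the true first stage with the outcome equation of Lemma \ref{build}(i). By (\ref{average}), this reproduces the distribution of $(Y,X,W^*)$.
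\end{proof}

\begin{proof}[Proof of Lemma \ref{powers}]
The events $\{X\le x\}$ and $\{\eta\le R_x\}$ agree almost surely, and $\eta$ is uniform and independent of $W^*$. This gives (\ref{key}). In particular, for $a\in L^2(W^*)$ and $j\ge1$,
\begin{align}
E\big[a\,\one\{X\le x\}\eta^{j-1}\big]=E[aR_x^j]/j.\label{moment}
\end{align}
The functions $\one\{x'\le x\}u^{j-1}$ determine a finite signed measure on $\mathbb R\times[0,1]$. Hence $E[a\mid X,\eta]=0$ if and only if $a$ is orthogonal to every $R_x^j$. Also, $E[a\mid W_1]=0$ if and only if $a\in\mathcal A^\perp$. So Assumption \ref{comp} says exactly that every $R_x^j$ lies in $\mathcal A^{\perp\perp}=\mathcal A$.

The last claim holds because $1\in\mathcal A$ and polynomials are dense in $L^2$ of any distribution on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hilbert}]
Given $W^*$, the variables $(Y,X)$, $W_1$ and $W_2$ are independent, and the last two have the same distribution. The right sides of (\ref{inner}) and (\ref{J}) are therefore
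\[
E[T\varphi\,T\psi]\qquad\text{and}\qquad E\big[T\varphi\,T\psi\,E[\chi\mid W^*]\big].
\]
The first expression shows that $T$ is an isometry with dense range in $\mathcal A$, so its extension to $\mathcal H$ is onto. The second is bounded in absolute value by $\sup|\chi|\,\|\varphi\|_{\mathcal H}\|\psi\|_{\mathcal H}$. It thus defines a bounded operator, and (\ref{compress}) follows because the $T\psi$ are dense in $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
I first show that
\begin{align}
TJ_x^{\,j}1=R_x^j\qquad\text{for all }x\text{ and }j\ge0.\label{iterate}
\end{align}
This is clear for $j=0$. If it holds for $j$, then (\ref{compress}) gives $TJ_x^{\,j+1}1=\Pi R_x^{j+1}$, which equals $R_x^{j+1}$ by Lemma \ref{powers}.

By (\ref{compress}), (\ref{iterate}) and the fact that $R_{x'}^l\in\mathcal A$,
\begin{align*}
\big\langle J_\chi J_x^{\,j}1,J_{x'}^{\,l}1\big\rangle=E\Big[\Pi\big(E[\chi\mid W^*]R_x^j\big)R_{x'}^l\Big]=E\big[\chi(Y,X)R_x^jR_{x'}^l\big].
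\end{align*}
Let $\bar X_s=\lceil sX\rceil/s$. The sum in (\ref{formula}) then converges absolutely and equals
\[
E\big[\chi(Y,X)R_{\bar X_s-1/s}^{\,j}R_{\bar X_s}^{\,l}\big].
\]
Now $\bar X_s-1/s<X\le\bar X_s$, and both bounds tend to $X$. Since $x\mapsto R_x$ is a distribution function, $R_{\bar X_s-1/s}\to V^-$ and $R_{\bar X_s}\to V^+$. Dominated convergence proves (\ref{formula}).

The right side of (\ref{formula}) depends only on the distribution of $(Y,X,W_1,W_2)$. The left side determines the distribution of $(Y,X,V^-,V^+)$, because $V^\pm\in[0,1]$. Any observationally equivalent structure in the class shares this distribution, so its kernel lies in $\mathcal G$ by Lemma \ref{oracle}.

Conversely, take $\tilde G\in\mathcal G$ and change only the outcome equation, as in the proof of Lemma \ref{oracle}. The distribution of a case given $W^*$ is unchanged. So is the distribution of the reports given $W^*$, including when they are peers. The observed distribution, the space $\mathcal A$ and the variables $R_x$ are then unchanged. By Lemma \ref{powers}, Assumption \ref{comp} still holds.
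\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
(i) Let $a\in L^2(W^*)$ satisfy $E[a\mid W_1]=0$. The report is a copy of $(Y,X)$ given $W^*$, so $E[a\mid Y,X]=0$. Given $\eta$, the disturbance $\epsilon$ is independent of $(W^*,X)$. Hence $g\equiv E[a\mid X,\eta]$ equals $E[a\mid X,\eta,\epsilon]$. Since $(Y,X)$ is a function of $(X,\epsilon)$, it follows that $E[g\mid Y,X]=E[a\mid Y,X]=0$. Assumption \ref{out} gives $g=0$.

(ii) Suppose $E[g(X,\eta)\mid Y,X]=0$, and set $\nu_x(du)=g(x,u)P(\eta\in du\mid X=x)$. For almost every $x$, this is a finite signed measure with $\int G(y\mid x,u)\nu_x(du)=0$ for all rational $y$, and hence for all $y$. A strictly monotone map sends nonzero signed measures to nonzero signed measures. Applying this to $\tau_x$ shows that the image of $\nu_x$ under $\lambda_x$, convolved with the distribution of $\zeta_x$, is zero. Taking Fourier transforms shows that the image itself is zero. Since $\lambda_x$ is strictly monotone, $\nu_x=0$.
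\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
(i) Let $a_j=TJ_x^{\,j}1$, so that $a_{j+1}=\Pi(R_xa_j)$ by (\ref{compress}). Then
\[
S_x\big(J_x^{\,j}1\big)-\big\|J_x^{\,j+1}1\big\|_{\mathcal H}^2=E[(R_xa_j)^2]-E[a_{j+1}^2]=E\big[(R_xa_j-a_{j+1})^2\big].
\]
Under Assumption \ref{comp} this is zero by (\ref{iterate}). Conversely, if it is zero for all $j$, then $a_0=1$ gives $R_x^j=a_j\in\mathcal A$ for all $j$. Lemma \ref{powers} then yields Assumption \ref{comp}.

Both sides of (\ref{flat}) depend only on the observed distribution. If the true structure satisfies Assumption \ref{comp}, every observationally equivalent structure does too, and Theorem \ref{main} applies to it. Every element of $\mathcal G$ is still attained, because changing the outcome equation does not affect $X'$.

(ii) Suppose a bounded $a$ has zero conditional mean given the $N$ cases, but $E[a\mid X,\eta]\ne0$. Scale it so that $|a|\le1/2$. Since $Ea=0$, multiplying the distribution of $W^*$ by $1+a$ gives another peer design. Its distribution of $N$ cases is unchanged. Its distribution of $(X,\eta)$ has density $1+E[a\mid X,\eta]$ relative to the original, and so differs from it. By Lemma \ref{oracle}, the distribution of $(X,V^-,V^+)$ determines that of $(X,\eta)$. It must therefore differ as well.
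\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
Parts (i)--(iii) use Lemma \ref{build}(ii).

(i) Let $W^*\sim U[-1,1]$ and
\[
f_w(y,x)=q_0(x\mid w)\,e^{wy}\Big/\int_0^1e^{wt}\,dt.
\]
For each $x$, the functions $w\mapsto f_w(y,x)$, $y\in[0,1]$, span a dense subspace of $L^2[-1,1]$. Indeed, a function orthogonal to all of them gives a signed measure on $[-1,1]$ whose Laplace transform vanishes on an interval. That measure is zero.

Let $O$ rotate the plane of the Legendre polynomials of degrees two and three by a small nonzero angle, and fix its orthogonal complement. Define $\tilde f$ by applying $O$ to $f$ in the variable $w$. The density $f$ is bounded above and away from zero, and $O-I$ has a uniformly small integral kernel, so $\tilde f>0$. Since $O$ fixes affine functions, $\tilde f_w$ has marginal $q_0(\cdot\mid w)$. Since $O$ is orthogonal,
\[
\int f_w(y,x)f_w(y',x')\,dw=\int\tilde f_w(y,x)\tilde f_w(y',x')\,dw.
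\]
The two designs thus have the same distribution of two cases.

For each $x$, the functions $w\mapsto\tilde f_w(y,x)$ also have dense span. As $(X,\eta)$ and $(X,W^*)$ determine each other, both designs satisfy Assumption \ref{out}. Finally, $O\ne I$ cannot fix a set with dense span. So the continuous functions $f$ and $\tilde f$ differ, and the kernels differ with positive probability.

(ii) Let $f_w(y,x)=q_0(x\mid w)+w(2y-1)/4$. In the first design, $W^*=\pm1/2$ with equal probabilities. In the second, $W^*$ equals $-1,0,1$ with probabilities $1/8,3/4,1/8$. The first design satisfies Assumption \ref{out}, because $f_{1/2}(\cdot,x)$ and $f_{-1/2}(\cdot,x)$ are linearly independent for each $x$. The first three moments of $W^*$ agree across the designs and $f_w$ is affine in $w$, so the distributions of three cases agree. The fourth moments differ. Hence $E[R_{1/2}^4]$ differs, and so does the distribution of $(X,\eta)$ by (\ref{moment}).

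(iii) I match moments with a Chebyshev polynomial, a device also used by \citet{kv}. Let $W^*=\cos\Theta$ with $\Theta\sim U(0,\pi)$, and let $C(\cos\vartheta)=\cos((N+1)\vartheta)$. Put
\[
f_w^\pm(y,x)=q_0(x\mid w)\big\{1\pm C(w)(2y-1)/2\big\}.
\]
The difference between the two densities of $N$ cases is a sum of terms $E[P(W^*)C(W^*)^j]$, where $j$ is odd and $P$ is a polynomial of degree at most $N$. An odd power of $\cos((N+1)\Theta)$ is a combination of cosines of frequency at least $N+1$. The factor $P(\cos\Theta)$ has frequencies at most $N$. Every term is therefore zero, while $f^+\ne f^-$ almost everywhere.

(iv) Let $\psi_1,\dots,\psi_{N+1}$ be nonzero smooth functions with disjoint compact supports in $(0,1)$ and $|\psi_l'|\le1/2$. Set
\[
h(w,u)=w_0+u+\sum_{l=1}^{N+1}w_l\psi_l(u).
\]
Let $w_0$ be standard normal and independent of $(w_1,\dots,w_{N+1})\in\{-1,1\}^{N+1}$. In the first design the signs are uniform on the cube. In the second they are uniform on the sign vectors with product one. Use the same outcome equation, of the form (\ref{primitive}), in both. Assumption \ref{out} holds by Theorem \ref{three}, and $(X,\eta)$ has full support because $w_0$ does.

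Given $w_0$ and the disturbances of $N$ cases, the data depend on at most $N$ of the signs. Any $N$ signs are independent and uniform in both designs, so the distributions of $N$ cases agree. The function $h(w,\cdot)$ determines $w$, so its distribution differs between the designs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
Write $G_y=G(y\mid x,u)$ and $p=s_\infty$.

(i) By conditional independence given $W^*$,
\[
\beta'(s_y-G_yp)=E\Big[\theta_\beta\,\frac1b\int_{R_x}^{R_{x+b}}\big\{G(y\mid h(W^*,v),v)-G_y\big\}\,dv\Big].
\]
The range of integration has length at most $\bar qb$. In its interior, $|h(W^*,v)-x|\le b$ and $|v-u|\le|R_x-u|+\bar qb$. Assumption \ref{lip}, the Cauchy--Schwarz inequality and $|\theta_\beta|\le|\beta|$ give
\[
|\beta'(s_y-G_yp)|\le L\bar q\big\{Q(\beta)^{1/2}+(1+\bar q)b|\beta|\big\}.
\]
With $D_1,D_2$ from Lemma \ref{conc}, it follows that for all $y$ and $\beta$,
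\begin{align*}
|\beta'(\hat s_y-G_y\hat p)|\le L\bar q\Big\{\max\{\hat Q(\beta),0\}^{1/2}+D_2^{1/2}|\beta|+(1+\bar q)b|\beta|\Big\}+2D_1|\beta|.
\end{align*}
By Markov's inequality, with probability at least $1-\alpha$,
\[
D_1\le\frac8\alpha\Big(\frac{\bar q}{nb}\Big)^{1/2}\qquad\text{and}\qquad D_2\le\frac2{\alpha\sqrt n}.
\]
On this event the preceding bound is at most $\hat B(\beta)$ for every $\beta$. Take $\beta=\hat\beta$ and use $\hat\beta'\hat p=1$. If $\hat p=0$, the band covers trivially.

(ii) The $\theta_\beta$ are dense in $\mathcal A$, because conditional expectation is a contraction and the coordinates of $\Psi$ have dense span. Since $1\in\mathcal A$ and $E[q(x\mid W^*)]>0$, the constraint in the definition of $\Delta$ is feasible. It forces $|\beta|\ge1/\bar q$. So $\Delta_n=\Delta(n^{-1/4})$ is positive and bounded.

Choose a feasible $\beta_n$ with $Q(\beta_n)^{1/2}+n^{-1/4}|\beta_n|\le2\Delta_n$. Note that $\beta'p=E[\theta_\beta(R_{x+b}-R_x)/b]$. For large $n$, Assumption \ref{local} and Lemma \ref{conc} give
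\[
|\beta_n'\hat p-1|\le(L'b+D_1)|\beta_n|=O_p(n^{-1/3})\,O(n^{1/4})=o_p(1).
\]
Also,
\[
\hat B(\beta_n)\le L\bar q\big\{Q(\beta_n)^{1/2}+D_2^{1/2}|\beta_n|\big\}+t_n(\alpha)|\beta_n|=O_p(\Delta_n).
\]
The function $\hat B$ is positively homogeneous. With probability tending to one, therefore, $\hat c\le2\hat B(\beta_n)/\beta_n'\hat p$, and so $\hat c=O_p(\Delta_n)$.

For any $\alpha'<\alpha$, one has $t_n(\alpha')\le(\alpha/\alpha')t_n(\alpha)$. The argument for (i) then bounds the estimation error by $(\alpha/\alpha')\hat c$ with probability at least $1-\alpha'$. Hence the error is also $O_p(\Delta_n)$.

(iii) For small $\delta>0$, let
\[
a_\delta=\frac{\one\{|R_x-u|\le\delta\}}{E[q(x\mid W^*)\one\{|R_x-u|\le\delta\}]}.
\]
Lemma \ref{powers} gives $a_\delta\in\mathcal A$, and $E[q(x\mid W^*)a_\delta]=1$. By Assumption \ref{local}, the denominator is at least $c\delta$ for some $c>0$. Thus
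\[
E[(R_x-u)^2a_\delta^2]\le c^{-2}P(0<|R_x-u|\le\delta)\longrightarrow0\qquad\text{as }\delta\to0.
\]
Approximate $a_\delta$ in $L^2$ by some $\theta_\beta$ and rescale. Since $q$ and $R_x$ are bounded, this gives, for each $\kappa>0$, a feasible $\beta$ with $Q(\beta)^{1/2}\le\kappa$. Therefore $\limsup_{t\to0}\Delta(t)\le\kappa$ for every $\kappa>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Altonji and Matzkin(2005)]{am} Altonji, J. G. and R. L. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica} 73, 1053--1102.
\bibitem[Angrist et al.(1999)]{aik} Angrist, J. D., G. W. Imbens and A. B. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.
\bibitem[Arellano and Bonhomme(2016)]{ab} Arellano, M. and S. Bonhomme (2016). Nonlinear panel data estimation via quantile regressions. \emph{Econometrics Journal} 19, C61--C94.
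\bibitem[Armstrong and Koles\'ar(2018)]{ak} Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\bibitem[Backus and Gilbert(1968)]{bg} Backus, G. and F. Gilbert (1968). The resolving power of gross Earth data. \emph{Geophysical Journal of the Royal Astronomical Society} 16, 169--205.
\bibitem[Bonhomme et al.(2016)]{bjr} Bonhomme, S., K. Jochmans and J.-M. Robin (2016). Non-parametric estimation of finite mixtures from repeated measurements. \emph{Journal of the Royal Statistical Society B} 78, 211--229.
\bibitem[Curto and Fialkow(1996)]{cf} Curto, R. E. and L. A. Fialkow (1996). Solution of the truncated complex moment problem for flat data. \emph{Memoirs of the American Mathematical Society} 119, no.\ 568.
\bibitem[Fern\'andez-Val and Vella(2011)]{fv} Fern\'andez-Val, I. and F. Vella (2011). Bias corrections for two-step fixed effects panel data estimators. \emph{Journal of Econometrics} 163, 144--162.
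\bibitem[Golub and Welsch(1969)]{gw} Golub, G. H. and J. H. Welsch (1969). Calculation of Gauss quadrature rules. \emph{Mathematics of Computation} 23, 221--230.
\bibitem[Heckman and Vytlacil(2005)]{hv} Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\bibitem[Hu and Schennach(2008)]{hs} Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem[Imbens and Newey(2009)]{in} Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.
\bibitem[Kling(2006)]{kling} Kling, J. R. (2006). Incarceration length, employment, and earnings. \emph{American Economic Review} 96, 863--876.
\bibitem[Kong and Valiant(2017)]{kv} Kong, W. and G. Valiant (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45, 2218--2247.
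\bibitem[Miao et al.(2018)]{mgt} Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Nagasawa(2018)]{naga} Nagasawa, K. (2018). Treatment effect estimation with noisy conditioning variables. arXiv:1811.00667.
\bibitem[Schennach et al.(2012)]{swc} Schennach, S., H. White and K. Chalak (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. \emph{Journal of Econometrics} 166, 282--302.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Vandermeulen and Scott(2019)]{vs} Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.
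\bibitem[Wu(2024)]{wu} Wu, S. (2024). Identification and estimation of nonseparable triangular equations with mismeasured instruments. arXiv:2404.13735.
\end{thebibliography}
\end{document}
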